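# The Best Learning Rates for Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast Q-learning can converge when its learning rates are chosen in advance as an arbitrary function of time, state and action. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and let $|\Pi|$ be the number of deterministic policies. Starting from the zero table, the best learning rates reach accuracy $\varepsilon$ in
$$\tilde\Theta\left(\min\{|\Pi|,H\}\cdot\frac{H^3}{\varepsilon^2}\right)$$
synchronous steps. Thus, on any fixed state and action sets, unmodified Q-learning attains the minimax rate $H^3/\varepsilon^2$. This is a factor $H$ below the rate known to be tight for standard learning rates. In contrast, $\log_2 H$ states with two actions each make $H^4/\varepsilon^2$ unavoidable, however the rates are prescribed. We derive the corresponding formula for asynchronous Q-learning. We also show that with an optimistic initial table, one state with two actions already forces $H^4/\varepsilon^2$.

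**Keywords:** Reinforcement Learning, Q-Learning, Learning Rates, Sample Complexity, Lower Bounds.

## 1. Introduction

A reinforcement learning agent has to find a good policy for a Markov Decision Process (MDP) that it knows only through sampled transitions. Q-learning (Watkins and Dayan, 1992) keeps one number for each state-action pair and moves it toward a target computed from one transition. The designer chooses the learning rates, which say which entries move at each step and how far.

Even-Dar and Mansour (2003) showed that this choice decides whether the convergence time is polynomial or exponential in the horizon $H=1/(1-\gamma)$. They studied the rates $1/t^\omega$, both for synchronous updates and for updates along an arbitrary sequence of pairs, and optimized their bounds over $\omega$. We carry out the optimization over all rates and all sequences that can be fixed in advance.

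Earlier work suggests a dichotomy. Any algorithm needs order $H^3/\varepsilon^2$ samples per pair to estimate the optimal Q function within $\varepsilon$ (Azar et al., 2013). With one action per state, Q-learning achieves this up to logarithms. With two actions and standard rates it needs $H^4/\varepsilon^2$, already on an MDP with four states (Li et al., 2024). The cause is the upward bias of a maximum of noisy estimates (Thrun and Schwartz, 1993).

We show that the best learning rates behave differently. The price of using Q-learning is a factor $\min\{|\Pi|,H\}$, where $\Pi$ is the set of deterministic policies.

The upper bound comes from a simple schedule. It takes the policies one at a time and updates only the entries of the current policy, halving the rate at regular intervals. The other entries are frozen, although they still take part in every maximum. One might expect each policy to leave an overestimate on which the next one builds. We prove that the decreasing rate removes the excess before the entries are frozen, so the errors do not accumulate.

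The lower bound shows that this enumeration cannot be avoided. Suppose that a schedule is much shorter than $H^4/\varepsilon^2$ and has small bias when all actions are tied. We assign each of its updates to at most one policy, and show that a typical policy needs order $H^3/\varepsilon^2$ updates of its own.

The bounds of Even-Dar and Mansour were improved to $\tilde O(H^5/\varepsilon^2)$ by Wainwright (2019a) and to $\tilde O(H^4/\varepsilon^2)$ by Li et al. (2024). The matching lower bound concerns constant and rescaled linear rates shared by all pairs; see Chen et al. (2026a) for a recent account. Peng (2026) sharpens the bound for a single trajectory, with the same $H^4$ term, and notes that his statistical lower bound does not cover arbitrary step-size rules. The minimax rate has been reached by changing the algorithm, through variance reduction (Sidford et al., 2018; Wainwright, 2019b; Chen et al., 2026b) or regularization (Kozuno et al., 2022). We keep the original update and return the last table.

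Several ingredients come from earlier work. Geometrically decreasing rates were analyzed for least squares by Ge et al. (2019). Updating one policy against frozen values amounts to solving an optimal stopping problem, as in Bertsekas and Yu (2012). Our comparison functions are variants of those of Peng (2026). The lower bound uses an averaged form of the action-replay process of Watkins and Dayan (1992), on cyclic versions of the examples of Azar et al. (2013) and Li et al. (2024).

## 2. The Model

An MDP has a finite set $S$ of states and an additional terminal state $\bot$ of value zero. Each $s\in S$ has a finite set $U(s)$ of actions. The pair $(s,a)$ has a deterministic reward $r(s,a)\in[0,1]$ and a next-state distribution $P(\cdot\mid s,a)$ on $S\cup\{\bot\}$. An MDP need not use the terminal state. We write $Pf(s,a)$ for the mean of $f$ at the next state.

The optimal value functions satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$, and they take values in $[0,H]$. We let $d$ be the number of pairs and $\Pi$ the set of deterministic policies, so that $|\Pi|=\prod_{s\in S}|U(s)|$. The *pairs of* a policy $\pi$ are the pairs $(s,\pi(s))$.

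**Notations:** All norms are maximum norms, and $[x]_+=\max\{x,0\}$. Throughout, $0<\varepsilon\le H$ and $\iota=\ln(3dH^2/\varepsilon)$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

## 3. Q-learning

At step $t=0,1,\dots$, each pair has a next state $s'_t(s,a)\sim P(\cdot\mid s,a)$, and all these draws are independent. Q-learning performs the update
$$Q_{t+1}(s,a)=(1-\alpha_t(s,a))Q_t(s,a)+\alpha_t(s,a)\big(r(s,a)+\gamma V_t(s'_t(s,a))\big),\tag{1}$$
where $V_t(s)=\max_aQ_t(s,a)$ and $V_t(\bot)=0$. Unless stated otherwise, $Q_0=0$. A table that starts in $[0,H]$ stays there.

**Definition 1** *A schedule of length $T$ is an array of rates $\alpha_t(s,a)\in[0,1]$, $0\le t<T$. It may be random, provided that it is independent of the transitions. It is asynchronous if at most one rate is positive at each step. It is $\varepsilon$-accurate if*
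$$E\|Q_T-Q^*\|^2\le\varepsilon^2$$
*for every MDP with the given states, actions and discount factor. We denote by $T_{\rm sync}(\varepsilon)$ the least length of an $\varepsilon$-accurate schedule, and by $T_{\rm async}(\varepsilon)$ the least length of an asynchronous one.*

A schedule may depend on $\gamma$, $\varepsilon$ and the state and action sets. The definition includes constant, linear and polynomial rates. It also includes any function of the visit counts along a prescribed or independently drawn sequence of pairs. It does not include rates or visits that react to the observed transitions.

**Definition 2** *An epoch for a policy $\pi$, with integer parameters $\ell$ and $\tau$, consists of $2\ell$ phases of $\tau$ steps each. In phase $j=1,\dots,2\ell$, the pairs of $\pi$ have rate $2^{-j}$ and all other pairs have rate zero.*

## 4. Our Main Results

In this section $c>0$ is a sufficiently small absolute constant. Our main theorem gives the convergence time of the best schedule.

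**Theorem 3** *Let $\Lambda=\min\{|\Pi|,H\}$. Then*
$$T_{\rm sync}(\varepsilon)=O\left(\frac{\Lambda H^3\iota^2}{\varepsilon^2}\right).$$
*If $H\ge1/c$ and $\varepsilon\le cH/\ln(2\Lambda)$, then also*
$$T_{\rm sync}(\varepsilon)=\Omega\left(\frac{\Lambda H^3}{\varepsilon^2\ln^3(2\Lambda)}\right).$$

With four states and two actions, as in the lower bound of Li et al. (2024), we have $|\Pi|\le16$, and the best schedule is minimax optimal up to logarithms. With two actions per state, the complexity essentially doubles with each added state until there are $\log_2H$ states.

When $|\Pi|\le H$, the upper bound is attained by listing all policies twice in the next theorem.

**Theorem 4** *Let $\pi_1,\dots,\pi_K$ be a list of policies. Suppose that some $\pi_k$ is optimal and that every pair belongs to some $\pi_j$ with $j\ge k$. For $\delta\in(0,1)$ set*
$$\rho=\frac{\varepsilon^2}{64H^3},\qquad \ell=\left\lceil2\ln\frac{32K|S|}{\rho\delta}\right\rceil,\qquad\tau=\left\lceil\frac{16\ell}{\rho}\right\rceil.$$
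*Run one epoch for each policy in the list, for a total of $T=O(KH^3\ell^2/\varepsilon^2)$ steps. Then $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$.*

The list can be much shorter than $\Pi$ when an optimal policy is known to lie in a small class, such as the threshold policies.

In the asynchronous model, time counts single transitions.

**Theorem 5** *Suppose that each state has $A\ge2$ actions, and let $\Lambda'=\min\{A^{|S|-1},H\}$. Then*
$$T_{\rm async}(\varepsilon)=O\left(\frac{\Lambda'\,|S|AH^3\iota^2}{\varepsilon^2}\right).$$
*If $H\ge1/c$ and $\varepsilon\le cH/\ln(2\Lambda')$, then also*
$$T_{\rm async}(\varepsilon)=\Omega\left(\frac{\Lambda'\,|S|AH^3}{\varepsilon^2\ln^4(2\Lambda')}\right).$$

The order of the updates is by itself enough to give the exponent three, at the cost of a second factor $|\Pi|$.

**Theorem 6** *There is a fixed sequence of pairs along which asynchronous Q-learning with a constant learning rate is $\varepsilon$-accurate after $\tilde O(|S||\Pi|^2H^3/\varepsilon^2)$ steps.*

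This sequence neglects some pairs for long periods. Bounds in the style of Even-Dar and Mansour deteriorate as the covering time grows, whereas here a long covering time is used deliberately.

Our schedules treat the actions of a state differently, and they start below $Q^*$. The last theorem shows that both features matter.

**Theorem 7** *Fix a state with at least two actions, and let $H\ge1/c$ and $\varepsilon\le cH$. An $\varepsilon$-accurate schedule has length $\Omega(H^4/\varepsilon^2)$ in each of the following cases:*

1. *$Q_0=0$, and at each step all actions of this state have the same rate.*
2. *$Q_0=H$ at every pair, and the schedule is arbitrary.*

A constant rate matches this bound up to logarithms in both cases (Lemma 11).

## 5. Background: Two Fixed Envelopes

We compare the table with two functions $Q^-\le Q^*\le Q^+$ that appear only in the analysis. Their construction follows the total variance argument of Azar et al. (2013), in a form close to Peng (2026). We include a proof because we need an exponential moment and the whole range of $\varepsilon$.

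Fix an optimal policy $\pi^*$ and put $\theta=\varepsilon/(16H^2)$, so that $\rho=4\theta^2H$.

**Lemma 8** *There are functions $V^-\le V^*\le V^+$ and $Q^-\le Q^*\le Q^+$ with the following properties.*

1. *$\|Q^\pm-Q^*\|\le\varepsilon$.*
2. *$Q^+(s,a)\le V^+(s)$ for every pair, and $Q^-(s,\pi^*(s))\ge V^-(s)$ for every $s\in S$.*
3. *For every pair and $s'\sim P(\cdot\mid s,a)$, the variable $\zeta^\pm=\pm\big(r(s,a)+\gamma V^\pm(s')-Q^\pm(s,a)\big)$ satisfies*
$$Ee^{\kappa\zeta^\pm}\le e^{-\kappa\rho/\theta}\qquad(0\le\kappa\le\theta).\tag{2}$$

**Proof** Let $\sigma^2(s,a)$ be the variance of $V^*(s')$. Put $W=(H-V^*)^2$ and $\Phi=4H^2-W$. At a pair $(s,a)$ we have $\sigma^2=PW-(H-PV^*)^2$, and hence
$$\sigma^2+H+\gamma P\Phi-\Phi(s)=\frac{PW}{H}-3H+(H-V^*(s))^2-(H-PV^*)^2.$$
Since $V^*(s)\ge\gamma PV^*\ge PV^*-1$, the difference of squares is at most $2H$. Also $PW\le H^2$. Therefore $\sigma^2+H+\gamma P\Phi\le\Phi(s)$.

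Define
$$V^\pm=V^*\pm4\theta\Phi,\qquad Q^\pm=Q^*\pm4\theta(\sigma^2+H+\gamma P\Phi).$$
Properties 1 and 2 follow from the last inequality and $0\le 4\theta\Phi\le\varepsilon$.

For property 3, write $\zeta^\pm=\xi-4\theta(\sigma^2+H)$, where $\xi=\pm\gamma(V^\pm(s')-PV^\pm)$ has mean zero. As a function of $V^*$, the function $V^\pm$ has Lipschitz constant at most $1+8\theta H\le2$. Thus $|\xi|\le2H$ and $E\xi^2\le4\sigma^2$. Since $\kappa|\xi|\le1$, we obtain $Ee^{\kappa\xi}\le1+4\kappa^2\sigma^2\le e^{4\kappa\theta\sigma^2}$, which gives (2). ∎

## 6. Synchronous Q-learning

This section proves Theorem 4 and the upper bound of Theorem 3.

### 6.1 Updating One Policy at a Time

Consider a period during which only the pairs of $\pi$ are updated. For either sign, define
$$x_t(s)=\pm(Q_t-Q^\pm)(s,\pi(s)),\qquad x_t(\bot)=0.$$
We always have $x_t\le H$. Each sign comes with a condition on the frozen entries:

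- Condition $(+)$: $Q\le Q^+$ at every pair outside $\pi$.
- Condition $(-)$: $Q\ge Q^-$ at every pair of $\pi^*$ outside $\pi$.

Under the relevant condition, property 2 gives $\pm(V_t-V^\pm)\le[x_t]_+$ at every state. For the minus sign, this uses $V_t(s)\ge Q_t(s,\pi^*(s))$. A step with rate $\alpha$ therefore satisfies
$$x_{t+1}(s)\le(1-\alpha)x_t(s)+\alpha\big([x_t(s')]_++\zeta\big),\tag{3}$$
where $s'$ is the sampled next state and $\zeta=\zeta^\pm$.

The positive part in (3) is the effect of the frozen entries, which stop downward fluctuations from being passed on. The next lemma shows that the resulting excess has scale $\alpha/\theta$. It also shows that the relaxation time on this scale is of order $1/\rho$, whatever the value of $\alpha$.

**Lemma 9** *Suppose that (3) holds with a constant $\alpha\le1/2$, and that $x_0\le b$ on $S$. Let $\lambda=\theta(1-\alpha)/\alpha$. Then for every $s\in S$,*
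$$Ee^{\lambda x_t(s)}\le B_t:=(1-\rho/4)^te^{\lambda b}+\frac{4\alpha}{\rho}.$$

**Proof** The choice of $\lambda$ turns (3) into
$$\lambda x_{t+1}(s)\le(1-\alpha)\big(\lambda x_t(s)+\theta\zeta\big)+\alpha\lambda[x_t(s')]_+.$$
By convexity of the exponential,
$$e^{\lambda x_{t+1}(s)}\le(1-\alpha)e^{\lambda x_t(s)}e^{\theta\zeta}+\alpha e^{\lambda[x_t(s')]_+}.$$
The claim holds at $t=0$; assume it at time $t$. The new transition is independent of the vector $x_t$. Using (2) and $e^{[y]_+}\le1+e^y$, we get
$$Ee^{\lambda x_{t+1}(s)}\le(1-\alpha)e^{-\rho}B_t+\alpha(1+B_t)\le(1-\rho/4)B_t+\alpha=B_{t+1}.$$
∎

Each phase of an epoch thus reduces the excess by a constant factor, and the last phase removes it.

**Lemma 10** *Suppose that condition $(\pm)$ holds at the start of an epoch for $\pi$, and that $\tau\ge16\ell/\rho$. Then $\pm(Q-Q^\pm)\le0$ at all pairs of $\pi$ when the epoch ends, except with conditional probability at most $16\ell|S|e^{-\ell}/\rho$.*

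**Proof** In phase $j$ the parameter of Lemma 9 is $\lambda_j=\theta(2^j-1)$, so $\lambda_{j+1}\le3\lambda_j$. Suppose that $\lambda_jx\le3\ell$ at the start of phase $j$. This holds for $j=1$, since $\theta H\le1$. Conditionally on the start of the phase, Lemma 9 shows that at its end
$$Ee^{\lambda_jx(s)}\le e^{-\ell}+\frac{4\cdot2^{-j}}{\rho}.$$

For $j<2\ell$, the right side is at most $8/\rho$. By Markov's inequality, $\lambda_jx(s)\le\ell$ except with probability $8e^{-\ell}/\rho$. If this holds at every state, then $\lambda_{j+1}x\le3\ell$ and we continue to the next phase.

For $j=2\ell$, the right side is at most $8e^{-\ell}/\rho$, and it bounds the probability that $x(s)>0$. A union bound over phases and states completes the proof. ∎

**Proof of Theorem 4** Take $\pi^*=\pi_k$. We apply Lemma 10 at most $2K$ times. Since $\ell e^{-\ell}\le e^{-\ell/2}$, the total probability of failure is at most $\delta$. Assume that no application fails.

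Initially $Q_0=0\le Q^+$. By induction, $Q\le Q^+$ at every pair at the end of every epoch.

In epoch $k$, condition $(-)$ is vacuous, so this epoch ends with $Q\ge Q^-$ at all pairs of $\pi^*$. By induction, condition $(-)$ holds in every later epoch, and each such epoch ends with $Q\ge Q^-$ at its own pairs and at those of $\pi^*$. Every pair is last updated in an epoch $j\ge k$. Hence $Q^-\le Q_T\le Q^+$. ∎

### 6.2 Updating All Pairs at Once

When $|\Pi|>H$, we use a constant rate. Bounds of the following order are known (Li et al., 2024; Chen et al., 2026a; Peng, 2026). The envelopes give a short proof.

**Lemma 11** *Start from any table in $[0,H]$ and give every pair the rate $\alpha=\rho/\ell$, where $\ell\ge1$. After $T=\lceil(H/\alpha)\ln(2H/\varepsilon)\rceil$ steps, $\|Q_T-Q^*\|\le2\varepsilon$ except with probability at most $2dTe^{-\ell}$.*

**Proof** Fix a sign. Let $D_t=2H(1-\alpha/H)^t$ and $z_t=\pm(Q_t-Q^\pm)-D_t$, so that $z_0\le-H$. As long as $z_t\le0$ at all pairs, we have $\pm(V_t-V^\pm)\le D_t$. Since $D_{t+1}=(1-\alpha+\alpha\gamma)D_t$, it follows that
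$$z_{t+1}\le(1-\alpha)z_t+\alpha\zeta^\pm_t.$$
Let $\hat z_t$ solve this recursion with equality, starting from $-H$. By (2) and $\theta H\ge\rho$, at each pair
$$Ee^{\theta\hat z_t/\alpha}\le\exp\left(-\frac{\theta H}{\alpha}(1-\alpha)^t-\frac\rho\alpha\big(1-(1-\alpha)^t\big)\right)\le e^{-\ell}.$$
Except with probability $2dTe^{-\ell}$, we therefore have $\hat z_t\le0$ for both signs, all pairs and all $t\le T$. On this event, induction gives $z_t\le\hat z_t\le0$. Finally, $D_T\le\varepsilon$. ∎

For the upper bound of Theorem 3, use Theorem 4 with $K=2|\Pi|$ if $|\Pi|\le H$, and Lemma 11 otherwise. In both cases replace $\varepsilon$ by $\varepsilon/4$, and take $\ell=O(\iota)$ so that the failure probability is at most $(\varepsilon/2H)^2$. The error never exceeds $H$, so its mean square is at most $\varepsilon^2$.

## 7. Asynchronous Q-learning

Replace each synchronous step by a *round* in which the pairs with a positive rate are updated one after another, in a fixed order. We let $t$ count rounds. An update now reads each entry either at its value before the round or at its value after the round. The order determines which, and the table being read is still independent of the new transition.

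In (3), the term $x_t(s')$ becomes $x_{t+1}(s')$ when $s'$ precedes $s$. The induction in Lemma 9 can be run over single updates, because $B_{t+1}\le B_t$. The same is true of Lemma 11, because $D_{t+1}\le D_t$. All results of Section 6 therefore remain valid.

A round costs $|S|$ steps in Theorem 4 and $|S|A$ steps in Lemma 11. Using the first when $A^{|S|-1}\le H$, and the second otherwise, gives the upper bound of Theorem 5.

**Proof of Theorem 6** List all policies twice, so that $K=2|\Pi|$. Set
$$h=\frac{\varepsilon}{2K},\qquad\lambda=\frac\ell h,\qquad\alpha=\frac{\theta}{\theta+\lambda},\qquad\tau=\left\lceil\frac H\alpha\ln\frac Hh\right\rceil.$$
Block $k$ consists of $\tau$ rounds on the pairs of $\pi_k$, at rate $\alpha$. We show that the inequalities in the proof of Theorem 4 hold after block $k$ with an additional error $2kh$.

Within block $k$, put
$$D_t=2(k-1)h+H(1-\alpha/H)^t,\qquad x_t(s)=\pm(Q_t-Q^\pm)(s,\pi_k(s))-D_t.$$
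As before, the minus sign is used from the first block of $\pi^*$ onward. We have $x_0\le0$, and the induction hypothesis gives $\pm(V_t-V^\pm)\le[x_t]_++D_t$. Since $(1-\alpha/H)D_t\le D_{t+1}\le D_t$, inequality (3) holds in its asynchronous form.

Lemma 9 now gives $Ee^{\lambda x_\tau(s)}\le8/\rho$. Hence $x_\tau\le h$ except with probability $8|S|e^{-\ell}/\rho$. As $D_\tau\le(2k-1)h$, this completes the induction.

The final error is at most $\varepsilon+2Kh=2\varepsilon$. Take $\ell=O(\iota+\ln K)$ and pass to the mean square as in Section 6. The number of steps is $|S|K\tau=O(|S|K^2H^3\ell^2/\varepsilon^2)$. ∎

## 8. Lower Bounds for Arbitrary Learning Rates

Throughout this section, $H\ge10$ and the initial table is a constant $C\in\{0,H\}$. The schedule has length $T$, and it is deterministic until Subsection 8.4. Its *error* on an MDP means $(E\|Q_T-Q^*\|^2)^{1/2}$.

### 8.1 The MDPs and a Backward Walk

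Choose $n$ states and number them $1,\dots,n$, with $s+1$ read cyclically. Let $\Pi_0$ be the set of policies on these states. A *good* pair $(s,a)$ pays 1, and leads to $s+1$ with probability $\gamma$ and to $\bot$ otherwise. Its target in (1) is
$$1+\gamma X_t(s,a)V_t(s+1),$$
where the $X_t(s,a)$ are independent Bernoulli variables of mean $\gamma$. Every other pair pays 0 and leads to $\bot$.

In the MDP $M_{\rm all}$, all pairs at the chosen states are good. In $M_\pi$, for $\pi\in\Pi_0$, only the pairs of $\pi$ are good. Put $p=\gamma^2$. In each of these MDPs, the chosen states have optimal value
$$G=\frac1{1-p}\in[H/2,H].$$
The following two quantities always refer to $M_{\rm all}$:
$$v_t(s)=EV_t(s),\qquad g_t(s,a)=E[V_t(s)-Q_t(s,a)]\ge0.$$

A *node* $(s,t)$ is a chosen state together with a time $0\le t\le T$. A *selector* $\mu$ assigns an action to every node. In particular, a policy is a selector.

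The *$\mu$-walk* goes backward in time. At the node $(s,t)$, with $a=\mu(s,t)$, it picks a time $j<t$ with probability
$$\beta_j=\alpha_j(s,a)\prod_{j<i<t}(1-\alpha_i(s,a)).$$
We call this a *move*. After a move, the walk continues at $(s+1,j)$ with probability $p$ and dies otherwise. With the remaining probability $\beta_\varnothing=\prod_{i<t}(1-\alpha_i(s,a))$, it picks no time and stops. We then say that it *runs out*.

For a walk started at $(s,t)$, we use the following notation:

- $q_\mu(s,t)$ is the probability that it eventually runs out.
- $y_\mu(s,t)$ is its expected number of moves.
- $\Gamma_\mu(s,t)$ is the expected sum of $g$ over the nodes it visits, at the selected actions.

Unless stated otherwise, the walk starts at $(1,T)$ and we omit the argument. We write $\nu_\mu(s,t)$ for the probability that this walk visits $(s,t)$. No node is visited twice, and from any start the expected number of visited nodes is at most $G$.

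The first identity below is a performance difference formula, in the sense of Kakade and Langford (2002).

**Lemma 12** *For every selector and node,*
$$v_t(s)=G+(C-G)q_\mu(s,t)+\Gamma_\mu(s,t),\qquad y_\mu(s,t)=G(1-q_\mu(s,t)).\tag{4}$$
*If $C=0$, then in $M_\pi$ we have $EV_t(s)=y_\pi(s,t)$, this quantity is nondecreasing in $t$, and*
$$\operatorname{Var}V_T(1)\ge\frac1H\sum_{s}\sum_{t<T}\nu_\pi(s,t)^2\,y_\pi(s,t)^2.\tag{5}$$

**Proof** Unrolling (1) at one pair gives
$$EQ_t(s,a)=\beta_\varnothing C+\sum_j\beta_j\big(1+p\,v_j(s+1)\big).$$
Since $G=1+pG$, this can be written as
$$v_t(s)-G=g_t(s,a)+\beta_\varnothing(C-G)+p\sum_j\beta_j\big(v_j(s+1)-G\big).$$
Induction on $t$ gives the first identity. The second follows in the same way from $y_\mu(s,t)=\sum_j\beta_j(1+p\,y_\mu(s+1,j))$.

In $M_\pi$ with $C=0$, the entries outside $\pi$ stay at zero. Thus, with $\alpha=\alpha_t(s,\pi(s))$,
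$$V_{t+1}(s)=(1-\alpha)V_t(s)+\alpha\big(1+pV_t(s+1)\big)+\alpha\gamma\big(X_t(s,\pi(s))-\gamma\big)V_t(s+1).$$
Taking expectations gives the recursion for $y_\pi$. The residuals $1+p\,y_\pi(s+1,t)-y_\pi(s,t)$ start at 1, and those at time $t+1$ are nonnegative combinations of those at time $t$. They remain nonnegative, so $y_\pi$ is nondecreasing.

The walk picks time $t$ at state $s$ with probability $\nu_\pi(s+1,t)/p$. Unrolling the last display therefore gives
$$V_T(1)-EV_T(1)=\sum_s\sum_{t<T}\frac{\nu_\pi(s+1,t)}{p}\,\gamma\big(X_t(s,\pi(s))-\gamma\big)V_t(s+1).$$
The summands are uncorrelated. Inequality (5) follows from $\gamma^3(1-\gamma)/p^2\ge1/H$ and $EV_t(s)^2\ge y_\pi(s,t)^2$. ∎

### 8.2 At Most One Action Stays Close to the Maximum

Fix a number $m>0$ and let
$$w=\frac1{480\sqrt{1+m/H}}.$$

**Definition 13** *The window of an action $a$ at the node $(s,t)$ is the shortest interval $\{b,\dots,t-1\}$ on which the rates of $(s,a)$ sum to at least $1/4$. The action is ready if its window exists and $v_j(s+1)\ge H/4$ for all $j$ in the window. It is quiet if it is ready, it has at most $m$ positive rates in its window, and $g_t(s,a)<w$.*

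**Lemma 14** *At each node, at most one action is quiet.*

**Proof** Suppose that distinct actions $a$ and $a'$ are quiet at $(s,t)$. Name them so that the window of $a$ starts at a time $b$ no earlier than that of $a'$. For each of the two actions, the rates at times $b<i<t$ sum to less than $1/4$. Let $\Delta=Q_t(s,a)-Q_t(s,a')$. Then
$$E|\Delta|\le g_t(s,a)+g_t(s,a')<2w.$$

Let $J$ be the set of times in the window of $a$ at which its rate is positive. For $j\in J$, abbreviate $X_j=X_j(s,a)$. Change $X_j$ from 0 to 1, keeping all other transitions fixed. This raises a single entry of $Q_{j+1}$, by
$$z_j=\gamma\alpha_j(s,a)V_j(s+1).$$
The update (1) is monotone and nonexpansive, so every entry of every later table rises by an amount in $[0,z_j]$. At time $t$, the entry $(s,a)$ has risen by at least $z_j\prod_{j<i<t}(1-\alpha_i(s,a))\ge3z_j/4$. The entry $(s,a')$ has risen by at most $z_j\sum_{j<i<t}\alpha_i(s,a')\le z_j/4$. Hence $\Delta$ rises by at least $z_j/2$.

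We now correlate $\Delta$ with a bounded variable. Let $B=\sqrt{8m/H}$. Let $I_j$ indicate that all partial sums of $(X_i-\gamma)_{i\in J}$ before time $j$ lie in $[-B,B]$, and put
$$Z=\sum_{j\in J}I_j(X_j-\gamma).$$
Then $|Z|\le B+1\le3\sqrt{1+m/H}$. Kolmogorov's inequality gives $\Pr[I_j=0]\le1/8$. Since $a$ is ready and $V_j\le H$, it follows that $E[I_jV_j(s+1)]\ge H/8$.

Neither $I_j$ nor $z_j$ depends on $X_j$. Averaging first over $X_j$ in the $j$th term, we obtain
$$E[\Delta Z]\ge\gamma(1-\gamma)\sum_{j\in J}\frac{E[I_jz_j]}2\ge\frac{\gamma^2}{16}\sum_{j\in J}\alpha_j(s,a)\ge\frac{\gamma^2}{64}.$$
As $\gamma\ge0.9$, this gives $E|\Delta|\ge\gamma^2/(192\sqrt{1+m/H})\ge2w$, a contradiction. ∎

Next we bound how often a walk selects an action that is not quiet. Let $k_\mu$ be the expected number of visited nodes at which this happens. Let $u_\mu$ be the expected number at which the selected action is not ready. Let $R_\mu\le T$ be the number of steps at which a positive rate is given to a pair that $\mu$ selects at some node.

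**Lemma 15** *For every selector, $k_\mu\le u_\mu+\Gamma_\mu/w+2R_\mu/m$.*

**Proof** The expected number of visited nodes with $g\ge w$ is at most $\Gamma_\mu/w$. It remains to count those at which the selected action has more than $m$ positive rates in its window $\{b,\dots,t-1\}$.

At such a node, the walk picks a time $j\le b$ or runs out with probability
$$\prod_{b<i<t}(1-\alpha_i(s,a))\ge\frac34.$$
The windows that the walk passes in this way are disjoint, so there are at most $R_\mu/m$ of them. The expected number of such nodes is therefore at most $4R_\mu/(3m)$. ∎

**Lemma 16** *Let $C=0$. If the error is at most $\varepsilon$ on both $M_{\rm all}$ and $M_\pi$, then*
$$y_\pi\ge G-\varepsilon,\qquad\Gamma_\pi\le2\varepsilon,\qquad u_\pi\le4\varepsilon.$$

**Proof** Accuracy on $M_\pi$ gives $y_\pi\ge G-\varepsilon$, that is, $Gq_\pi\le\varepsilon$. Accuracy on $M_{\rm all}$ gives $v_T(1)\le G+\varepsilon$. By (4), $\Gamma_\pi\le2\varepsilon$.

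Call a node *early* if $q_\pi(s,t)>1/4$. The walk visits an early node with probability at most $4q_\pi$, and from then on it visits at most $G$ nodes in expectation. The expected number of early nodes visited is thus at most $4\varepsilon$. It suffices to show that $\pi(s)$ is ready at every node $(s,t)$ that is not early.

The window exists, since otherwise the walk would run out immediately with probability at least $3/4$. Let it start at $b$. With probability at least $3/4$, the walk runs out or picks a time $j\le b$. By Lemma 12, $q_\pi(s+1,j)$ is nonincreasing in $j$, so
$$\frac14\ge q_\pi(s,t)\ge\frac34\,p\,q_\pi(s+1,b).$$
Hence $q_\pi(s+1,j)\le1/2$ for all $j\ge b$. Now (4) gives $v_j(s+1)\ge G/2\ge H/4$. ∎

### 8.3 Different Policies Need Different Updates

By Lemmas 15 and 16, the walk of a policy in a short and accurate schedule selects a quiet action at most of the nodes it visits. By Lemma 14, a full turn of the cycle through quiet actions identifies the policy. This lets us divide the updates among the policies.

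**Lemma 17** *There is an absolute constant $c_0>0$ with the following property. Let $C=0$ and $\max\{1,\varepsilon\}\le c_0H/n$, and suppose that the error on $M_{\rm all}$ is at most $\varepsilon$. Let $\mathcal P\subseteq\Pi_0$ be a set of policies $\pi$ such that the error on $M_\pi$ is at most $\varepsilon$ and*
$$R_\pi\le\frac{c_0H^4}{n^3\varepsilon^2}.$$
*Then there are at least $c_0|\mathcal P|H^3/\varepsilon^2$ nodes $(s,t)$ at which some action has a positive rate.*

**Proof** Take $m=H^3/(10^{12}n^2\varepsilon^2)$. For $\pi\in\mathcal P$, Lemmas 15 and 16 give
$$k_\pi\le964\varepsilon+\frac H{1000n}+\frac{2R_\pi}m.$$
If $c_0$ is small enough, then $k_\pi+1\le H/(144n)$.

By Lemma 14, there is a selector $f$ that picks the quiet action wherever one exists. Say that a walk *spells* $\pi$ if it visits at least $n$ nodes and $f(s,t)=\pi(s)$ at each of the first $n$. From any starting node, the $f$-walk and the $\pi$-walk spell $\pi$ with the same probability, since they use the same rates along every such path. Let $N_\pi$ be the set of starting nodes for which this probability exceeds $1/2$.

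Any $n$ consecutive nodes contain every state of the cycle. An $f$-walk therefore spells at most one policy, and the sets $N_\pi$ are pairwise disjoint.

Fix $\pi\in\mathcal P$ and run its walk from $(1,T)$. Consider the visited nodes from which the remainder of the walk fails to spell $\pi$. Each selection that is not quiet accounts for at most $n$ of them, and the end of the walk accounts for at most $n$ more. From a node outside $N_\pi$, such a failure has conditional probability at least $1/2$. Hence
$$\sum_{(s,t)\notin N_\pi}\nu_\pi(s,t)\le2n(k_\pi+1)\le\frac H{72}.\tag{6}$$

Let $Y$ be the number of moves of the walk. Then $EY\ge G-\varepsilon\ge H/3$. Summing the number of remaining moves over all visited nodes except the first, and using Jensen's inequality, we get
$$\sum_s\sum_{t<T}\nu_\pi(s,t)\,y_\pi(s,t)=E\frac{Y(Y-1)}2\ge\frac{H^2}{36}.$$

Let $N'_\pi$ consist of the nodes of $N_\pi$ with $t<T$ and $\nu_\pi(s,t)>0$. By (6) and $y_\pi(s,t)\le H$, these nodes contribute at least $H^2/72$ to the last sum. The Cauchy–Schwarz inequality and (5) give
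$$\left(\frac{H^2}{72}\right)^2\le|N'_\pi|\cdot H\operatorname{Var}V_T(1)\le|N'_\pi|\,H\varepsilon^2,$$
where the variance is taken in $M_\pi$. Thus $|N'_\pi|\ge H^3/(72\varepsilon)^2$.

If $(s,t)\in N'_\pi$, then some action has a positive rate at $(s-1,t)$. Since the sets $N'_\pi$ are disjoint, the lemma follows. ∎

### 8.4 Completing the Proofs

We first remove the randomness of the schedule. Suppose that it is $\varepsilon$-accurate and that the cycle has been chosen. Let $N$ be the number of nodes at which some action has a positive rate.

For each realization of the schedule, add the squared error on $M_{\rm all}$ to the average over $\pi\in\Pi_0$ of the squared error on $M_\pi$. This sum has mean at most $2\varepsilon^2$. By Markov's inequality, there is a realization for which it is at most $6\varepsilon^2$ and $N\le3EN$. We fix this realization. Its error is at most $\varepsilon'=4\varepsilon$ on $M_{\rm all}$ and on at least half of the MDPs $M_\pi$.

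**Proof of the lower bound in Theorem 3** Choose states with at least two actions until $|\Pi_0|\ge\Lambda$. If $|\Pi|=1$, choose any one state. Then $n\le\log_2(2\Lambda)$, and for small $c$ we have $\max\{1,\varepsilon'\}\le c_0H/n$.

If $T>c_0H^4/(n^3\varepsilon'^2)$, we are done. Otherwise, since $R_\pi\le T$, Lemma 17 applies to half of $\Pi_0$ and gives
$$nT\ge N\ge\frac{c_0\Lambda H^3}{2\varepsilon'^2}.$$
∎

**Proof of the lower bound in Theorem 5** Let $n$ be the least integer with $A^{n-1}\ge\Lambda'$. Then $n\le|S|$ and $n\le\log_2(4\Lambda')$. Form the cycle from the $n$ states with the fewest expected updates. The realization fixed above then has $N\le3nT/|S|$.

The schedule is asynchronous, so the average of $R_\pi$ over $\Pi_0$ is $N/A$. At least a quarter of the policies therefore have both $R_\pi\le4N/A$ and error at most $\varepsilon'$. By Lemma 17, either
$$\frac{4N}A>\frac{c_0H^4}{n^3\varepsilon'^2}\qquad\text{or}\qquad N\ge\frac{c_0A^nH^3}{4\varepsilon'^2}.$$
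In both cases $N=\Omega(A\Lambda'H^3/(n^3\varepsilon^2))$. The bound follows from $T\ge|S|N/(3n)$. ∎

**Proof of Theorem 7** Let the cycle consist of the given state alone. By Lemma 14, there is a selector $\mu$ that never picks a quiet action. Every visited node then counts toward $k_\mu$, so $k_\mu\ge y_\mu$.

In the first case, neither the windows nor the law of the walk depend on the selector. By (4), neither does $\Gamma_\mu$. Lemma 16, applied to a policy with error at most $\varepsilon'$, gives
$$y_\mu\ge G-\varepsilon',\qquad\Gamma_\mu\le2\varepsilon',\qquad u_\mu\le4\varepsilon'.$$

In the second case, $C-G=\gamma G$. By (4), we have $v_t(s)\ge G$ at every node, and $\Gamma_\mu+\gamma Gq_\mu\le\varepsilon'$. Thus $\Gamma_\mu\le\varepsilon'$ and $y_\mu\ge G-2\varepsilon'$. An action fails to be ready only if it has no window, and the walk then runs out with probability at least $3/4$. Hence $u_\mu\le4/3$.

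In either case, Lemma 15 with $m=H^3/(10^{12}\varepsilon'^2)$ gives
$$\frac H2-2\varepsilon'\le k_\mu\le2+964\varepsilon'+\frac H{1000}+\frac{2T}m.$$
For small $c$, this implies $T\ge mH/8=\Omega(H^4/\varepsilon^2)$. ∎

## References

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

D. P. Bertsekas and H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 37(1):66–94, 2012.

Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026a.

Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026b.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

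R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In *Advances in Neural Information Processing Systems 32*, 2019.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

T. Kozuno et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1):222–236, 2024.

Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *Advances in Neural Information Processing Systems 31*, 2018.

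S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Proceedings of the Connectionist Models Summer School*, 1993.

M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019a.

M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019b.

C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.
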